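\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\LO}{\mathbf{LO}}
\newcommand{\LOCC}{\mathbf{LOCC}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #2|#1|#2\rangle}

\title{Local discrimination of two quantum states:\\
interaction can unlock almost maximally hidden data}
\author{Claude}
\date{Autonomous unpublished manuscript}

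\begin{document}
\maketitle

\begin{abstract}
We compare two ways of distinguishing a pair of states on $\C^d\otimes\C^d$: by local measurements without communication, and by local protocols in which $m$ classical messages are exchanged. For every fixed $m$, we show that the largest ratio between the two distinguishability norms is of order $d^{1-1/(2m)}$, with constants depending on $m$. The lower bound comes from separable states which $m$ messages distinguish perfectly. For $m=1$ it is a theorem of Aubrun and Lancien. Letting $m$ grow with $d$, we raise the known gap between LOCC and local measurements from order $\sqrt d$ to $d\exp(-C\sqrt{\log d})$. This is optimal up to a factor $d^{o(1)}$, since even global measurements gain only a factor $O(d)$. Finally, for every fixed $j$, some pairs of states are perfectly distinguishable with $j+1$ messages, while the bias achievable with $j$ messages is polynomially small in $d$.
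\end{abstract}

\section{Introduction}

How much do two distant observers gain by talking to each other? Suppose that they share a system prepared in one of two known states $\rho,\sigma$ on $\C^d\otimes\C^d$, and must guess which. Following Matthews, Wehner and Winter \cite{MWW}, the performance of a class $\mathbf M$ of measurements is quantified by a norm $\|\rho-\sigma\|_{\mathbf M}\in[0,2]$, equal to twice the optimal bias. We compare the class $\LO$, where the observers measure independently and pool their outcomes afterwards, with the class $\LOCC$, where each measurement may depend on earlier outcomes of both parties.

\subsection{How large is the gap between $\LO$ and $\LOCC$?}

Aubrun and Lancien \cite[Theorem 3]{AL} constructed states which are perfectly distinguishable with one message, and for which $\|\rho-\sigma\|_{\LO}\le C/\sqrt d$. Their example is an instance of information locking \cite{DHLST,HLSW,FHS}: one party holds a classical key which tells the other what to measure. In the opposite direction, Corr\^ea, Lami and Palazuelos \cite{CLP} proved that $\|\cdot\|_1\le 2\sqrt2\,d\,\|\cdot\|_{\LO}$, and the factor has recently been lowered to $\sqrt2\,d$ by Li and Shi \cite{LS} and to $d+O(\sqrt d)$ by Li \cite{Li}. The largest ratio between the $\LOCC$ and $\LO$ norms thus lies between orders $\sqrt d$ and $d$. We are not aware of a better bound on either side. The Werner states, which show that these inequalities have the right order, are equally well hidden from $\LOCC$ \cite{MWW,LPW} and therefore give no information on this ratio.

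We show that the correct exponent is $1$, and we determine the exponent for each fixed number of messages. With $m$ messages, the largest ratio is
\[ d^{\,1-\frac1{2m}} \]
up to factors depending only on $m$ (Theorems \ref{thm:example} and \ref{thm:upper} in Section \ref{sec:main}). The exponent $1/2$ of \cite{AL} is therefore the first term of the sequence $1/2,\ 3/4,\ 5/6,\dots$. With about $\sqrt{\log d}$ messages, one can perfectly distinguish certain separable states whose $\LO$ distance is $d^{-1+o(1)}$. This is nearly as small as the $\LO$ distance between orthogonal states can be.

The upper bound is proved in Section \ref{sec:upper}, by truncating the spectra of the operators which describe a protocol. The examples are obtained by applying the locking construction of \cite{AL} repeatedly, in alternating directions. The analysis in \cite{AL} relies on having as many keys as the dimension of the locked system, whereas our keys are in general far fewer. We replace it by an induction on two auxiliary norms, carried out in Sections \ref{sec:step} and \ref{sec:iteration}.

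\subsection{Does every message count?}

Two-way communication is known to be more powerful than one-way communication in several discrimination tasks \cite{OH,CB}, including the discrimination of two states \cite{CH}. Xin and Duan \cite{XD} found families of pure states whose exact discrimination takes many rounds. More recently, Lim \cite{Lim} obtained a polynomial separation between one-way and two-way protocols in terms of how many orthogonal maximally entangled states can always be distinguished exactly. A hierarchy of feed-forward rounds with exponentially small bias appears in \cite{FF}, for the different model in which many qubits are measured individually.

For bipartite distinguishability norms, it is asked in \cite[Section 7.3]{AL} whether the gap between one-way and general $\LOCC$ is bounded. If the direction of the single message is prescribed, one can already answer in the negative by exchanging the parties in the example of \cite{AL}. Our results give a polynomial gap between $j$ and $j+1$ messages for every fixed $j$, whichever party starts (Corollary \ref{cor:hierarchy} in Section \ref{sec:applications}). The alternating structure of the examples recalls pointer chasing in communication complexity \cite{NW}, although here the length of the messages is not restricted.

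\subsection{Notation}

We write $\cH(\C^n)$ for the space of Hermitian operators on $\C^n$ and $\cU(n)$ for the unitary group. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\|\cdot\|_2$ also denotes the Euclidean norm of a vector. A \emph{contraction} is a possibly rectangular matrix of operator norm at most $1$. For even $n$, $J_n$ is a fixed traceless diagonal $n\times n$ matrix with diagonal entries $\pm1$. The symbols $C,c$ stand for positive universal constants whose values may vary from line to line. The classical results that we use are stated in Appendix \ref{ap:tools}.

\section{The value of communication: overview of the results}

\subsection{General setting}

A \emph{sub-POVM} on $\C^n$ is a finite family $\rM=(M_i)$ of positive operators with $\sum_iM_i\le\Id$. It is a POVM when equality holds. Its \emph{mass} is $|\rM|=\sum_i\Tr M_i\in[0,n]$. For $\Delta\in\cH(\C^n)$ we set
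\[ \|\Delta\|_{\rM}=\sum_i|\Tr \Delta M_i|, \]
and for a class $\mathbf M$ of POVMs we set $\|\Delta\|_{\mathbf M}=\sup_{\rM\in\mathbf M}\|\Delta\|_{\rM}$. The class $\LO$ consists of the POVMs $\rM\otimes\rN=(M_i\otimes N_j)_{i,j}$, where $\rM$ and $\rN$ are POVMs on the two factors. Since a sub-POVM can be completed to a POVM, we have $\|\Delta\|_{\rM\otimes\rN}\le\|\Delta\|_{\LO}$ for sub-POVMs as well.

A \emph{protocol with $m$ messages} has $m+1$ steps. Alice and Bob act alternately, and either of them may start. At each step the active party applies an arbitrary local instrument with finitely many outcomes, chosen as a function of the previous outcomes. The outcomes of the first $m$ steps are sent to the other party. The result of the measurement is the list of all $m+1$ outcomes. We denote by $\LOCC_m$ the class of POVMs obtained in this way. In particular $\LOCC_1$ consists of the one-way measurements in both directions, and $\LOCC=\bigcup_m\LOCC_m$. We refer to \cite{CLMOW} for background.

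The quantities we want to estimate are
\[ R_m(d)=\sup_{\Delta}\frac{\|\Delta\|_{\LOCC_m}}{\|\Delta\|_{\LO}},\qquad
R(d)=\sup_{\Delta}\frac{\|\Delta\|_{\LOCC}}{\|\Delta\|_{\LO}}, \]
where $\Delta$ ranges over the nonzero elements of $\cH(\C^d\otimes\C^d)$.

\subsection{The largest gap for a given number of messages}\label{sec:main}

Our main result is the following family of examples.

\begin{theorem}\label{thm:example}
There is a universal constant $C$ with the following property. For all integers $d\ge2$ and $m\ge1$, there are states $\rho,\sigma$ on $\C^d\otimes\C^d$, diagonal in a common orthonormal basis of product vectors, such that
\[ \|\rho-\sigma\|_{\LOCC_m}=2\qquad\text{and}\qquad
\|\rho-\sigma\|_{\LO}\le C^m\,d^{-1+\frac1{2m}}. \]
\end{theorem}

Here is the construction. Given $\Delta\in\cH(\C^a\otimes\C^b)$ and $U=(U_1,\dots,U_k)\in\cU(b)^k$, we \emph{lock $\Delta$ with $k$ keys} by forming
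\begin{equation}\label{eq:lock}
\Lambda_U(\Delta)=\sum_{\alpha=1}^k\proj{\alpha}\otimes(\Id\otimes U_\alpha^\dagger)\,\Delta\,(\Id\otimes U_\alpha).
\end{equation}
This is regarded as a bipartite operator on $(\C^k\otimes\C^a)\otimes\C^b$: the first party holds the key, and the system of the second party is rotated. Let $g$ be an integer close to $(d/2)^{1/m}$. We start from $J_2\otimes J_{2g}$ and repeat $m-1$ times the following operation: lock with $g^2$ keys, then exchange the parties. A last locking, with $g$ keys, makes both local dimensions equal to $2g^m$. The states $\rho$ and $\sigma$ are maximally mixed on the two eigenspaces of the resulting observable. The unitaries are chosen at random.

The exponent in Theorem \ref{thm:example} cannot be improved, by any choice of states and of protocol.

\begin{theorem}\label{thm:upper}
For all integers $d,m\ge1$ and every $\Delta\in\cH(\C^d\otimes\C^d)$,
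\[ \|\Delta\|_{\LOCC_m}\le 36\,m\,d^{1-\frac1{2m}}\,\|\Delta\|_{\LO}. \]
\end{theorem}

For $m=1$, a bound of this order follows directly from the estimate of \cite{MWW} on the uniform POVM. The content of Theorem \ref{thm:upper} lies in the case $m\ge2$. Together, the two theorems give the following.

\begin{corollary}\label{cor:ratio}
For all $d\ge2$ and $m\ge1$,
\[ C^{-m}\,d^{1-\frac1{2m}}\le R_m(d)\le 36\,m\,d^{1-\frac1{2m}}. \]
\end{corollary}

\section{Upper bound on the advantage of $m$ messages}\label{sec:upper}

This section is devoted to Theorem \ref{thm:upper}. The idea is to look for the first moment at which the operator of one party becomes much more concentrated than that of the other. At such a moment, measurements without communication already recover a good part of the bias. We need two lemmas.

\begin{lemma}\label{lem:trace}
Let $X$ be a random positive operator taking finitely many values, and let $\Omega=\E X$. For every operator $\Theta$,
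\[ \E|\Tr X\Theta|\le\|\Omega^{1/2}\Theta\,\Omega^{1/2}\|_1. \]
\end{lemma}

\begin{proof}
The range of $X$ is almost surely contained in that of $\Omega$, so $X=\Omega^{1/2}X'\Omega^{1/2}$ with $X'\ge0$ and $\E X'\le\Id$. For unit vectors $u,v$, the Cauchy--Schwarz inequality gives
\[ \E|\langle v|X'|u\rangle|\le(\E\ev{X'}{u})^{1/2}(\E\ev{X'}{v})^{1/2}\le1. \]
It remains to apply this to each term of a singular value decomposition of $\Omega^{1/2}\Theta\,\Omega^{1/2}$.
\end{proof}

For a positive operator $A$ on the first factor, write $\Delta_A=(A^{1/2}\otimes\Id)\Delta(A^{1/2}\otimes\Id)$.

\begin{lemma}\label{lem:HS}
Let $A$ be a random positive operator on $\C^d$ taking finitely many values, with $\E A\le\Id$. Then $\E\|\Delta_A\|_2\le18\|\Delta\|_{\LO}$ for every $\Delta\in\cH(\C^d\otimes\C^d)$.
\end{lemma}

\begin{proof}
Let $\mathrm F=(F_i)$ be the POVM of Theorem \ref{thm:LW}. The operators $\PP(A=A')\,A'^{1/2}F_iA'^{1/2}$, indexed by $i$ and by the possible values $A'$ of $A$, form a sub-POVM $\rM$. Hence
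\[ \E\|\Delta_A\|_2\le18\,\E\|\Delta_A\|_{\mathrm F\otimes\mathrm F}=18\|\Delta\|_{\rM\otimes\mathrm F}\le18\|\Delta\|_{\LO}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{The protocol as a martingale.}
We use the standard description of a protocol as a tree of depth $m+1$, whose nodes are the partial transcripts. The effect corresponding to a node is a product $P\otimes Q$ of positive operators, and the root is labelled $(\Id,\Id)$. When Alice acts at a node labelled $(P,Q)$, its children have labels $(P_w,Q)$ with $\sum_wP_w=P$, and symmetrically for Bob. The POVM $\rM$ of the protocol consists of the effects at the leaves. These are the only properties that we use.

The party who acts at step $m$ does not act again. We may split each of this party's operators at depth $m$ into rank one pieces, and duplicate the last step accordingly. This does not decrease $\|\Delta\|_{\rM}$, so we assume that these operators have rank one.

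Choose a leaf at random, giving probability $\Tr P\,\Tr Q/d^2$ to a leaf labelled $(P,Q)$. Let $\cF_t$ be the $\sigma$-algebra generated by its ancestor at depth $t$. Let $A_t,B_t$ be the two labels of this ancestor, each rescaled to have trace $d$. Then $A_0=B_0=\Id$, and only one of the two operators changes at each step. The processes $(A_t)$, $(B_t)$ and $(A_t\otimes B_t)$ are martingales, and
\[ \|\Delta\|_{\rM}=\E\,|\Tr\Delta(A_{m+1}\otimes B_{m+1})|. \]

\emph{Truncation.}
Set $\tau=d^{1/m}$. We define $\cF_t$-measurable contractions $K_t,L_t$ for $0\le t\le m$, starting from $K_0=L_0=\Id$. Suppose that Alice acts at step $t$, and put
\[ \widetilde A_t=K_{t-1}A_tK_{t-1}^\dagger. \]
If $t<m$, let $\Pi_t$ be the spectral projection of $\widetilde A_t$ associated with $[\tau^t,\infty)$. If $t=m$, let $\Pi_t$ be the projection onto the range of $\widetilde A_t$. Define $K_t=(\Id-\Pi_t)K_{t-1}$ and $L_t=L_{t-1}$. When Bob acts, the definitions are symmetric.

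Consider a step $t\le m$ at which Alice acts, and write $\widetilde B=L_{t-1}B_tL_{t-1}^\dagger$. We claim that
\begin{equation}\label{eq:facts}
\Tr\Pi_t\le d\,\tau^{-t},\qquad \Tr\widetilde B\le d,\qquad \|\widetilde B\|_\infty\le\tau^{t-1},\qquad \E\widetilde A_t\le\Id .
\end{equation}
The first inequality follows from $\Tr\widetilde A_t\le d$ when $t<m$, and from the rank one assumption when $t=m$. The second holds because $L_{t-1}$ is a contraction. For the third, note that $B_t=B_{t-1}$, and that Bob's operator was truncated at step $t-1$ (or equals $\Id$, if $t=1$). For the last, we have $\E[\widetilde A_t\,|\,\cF_{t-1}]=K_{t-1}A_{t-1}K_{t-1}^\dagger$ and $K_tA_tK_t^\dagger\le\widetilde A_t$. Since $K_sA_sK_s^\dagger$ does not change at Bob's steps, it follows by induction that its expectation is at most $\Id$ for every $s$.

\emph{The cost of one truncation.}
For $0\le t\le m$, let
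\[ X_t=K_tA_{m+1}K_t^\dagger\otimes L_tB_{m+1}L_t^\dagger,\qquad V_t=\E|\Tr\Delta X_t|. \]
Then $V_0=\|\Delta\|_{\rM}$. Moreover $V_m=0$, because the operator of the party acting at step $m$ has been removed entirely and does not change afterwards.

Suppose again that Alice acts at step $t$, and let $\Pi=\Pi_t\otimes\Id$ and $\Pi^\perp=\Id-\Pi$. We have $X_t=\Pi^\perp X_{t-1}\Pi^\perp$, and therefore
\[ |\Tr\Delta X_{t-1}|-|\Tr\Delta X_t|\le|\Tr X_{t-1}\Delta\Pi|+|\Tr X_{t-1}\Pi\Delta\Pi^\perp|. \]
The conditional expectation $\Omega=\E[X_{t-1}\,|\,\cF_t]=\widetilde A_t\otimes\widetilde B$ commutes with $\Pi$. By Lemma \ref{lem:trace}, the conditional expectation of each of the two terms on the right is at most
\begin{align*}
\|\Pi\,\Omega^{1/2}\Delta\,\Omega^{1/2}\|_1
&=\big\|(\Pi_t\otimes\widetilde B^{1/2})\,\Delta_{\widetilde A_t}\,(\Id\otimes\widetilde B^{1/2})\big\|_1\\
&\le\|\Pi_t\otimes\widetilde B^{1/2}\|_2\;\|\Delta_{\widetilde A_t}\|_2\;\|\widetilde B\|_\infty^{1/2}
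\ \le\ d\,\tau^{-1/2}\,\|\Delta_{\widetilde A_t}\|_2,
\end{align*}
where we used H\"older's inequality and \eqref{eq:facts}. Taking expectations and applying Lemma \ref{lem:HS}, we obtain
\[ V_{t-1}-V_t\le36\,d\,\tau^{-1/2}\|\Delta\|_{\LO}. \]
The same bound holds at Bob's steps. Summing over $1\le t\le m$ proves the theorem.
\end{proof}

\section{The effect of one locking step}\label{sec:step}

\subsection{Two auxiliary norms}

For $\Delta\in\cH(\C^a\otimes\C^b)$, define
\[ p(\Delta)=\sup_{\rM,\rN}\frac{\|\Delta\|_{\rM\otimes\rN}}{|\rM|+|\rN|},\qquad
q(\Delta)=\sup_{Z,Z'}\Tr\Delta(Z\otimes Z'). \]
The first supremum is over nonzero sub-POVMs on the two factors. The second is over Hermitian operators with $\|Z\|_2\le1$ and $\|Z'\|_2\le1$. Both norms are invariant under exchanging the parties, and
\begin{equation}\label{eq:LO-p}
\|\Delta\|_{\LO}\le(a+b)\,p(\Delta).
\end{equation}
Unlike the $\LO$ norm, $p$ also controls measurements of small mass, and this is what makes an induction possible.

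We say that $\Delta$ is \emph{centered} if both of its partial traces vanish. It is immediate from \eqref{eq:lock} that locking preserves this property. In the next two statements, $U_1,\dots,U_k$ are independent and Haar distributed on $\cU(b)$.

\begin{proposition}\label{prop:p}
Let $2\le a\le b$ and $k\le b^2$, and let $\Delta\in\cH(\C^a\otimes\C^b)$ be centered. With probability at least $3/4$,
\[ p(\Lambda_U(\Delta))\le C\max\{p(\Delta),q(\Delta)\}. \]
\end{proposition}

\begin{proposition}\label{prop:q}
In each of the following two cases, $q(\Lambda_U(\Delta))\le Cq(\Delta)$ with probability at least $1/2$.
\begin{enumerate}
\item[(i)] $\Delta=J_2\otimes J_{2g}$ and $k=g^2$, for an integer $g\ge1$.
\item[(ii)] $b\ge2$, the operator $\Delta\in\cH(\C^a\otimes\C^b)$ is centered, and $\Delta$ commutes with $\Id\otimes\Pi_1,\dots,\Id\otimes\Pi_k$, where the $\Pi_\beta$ are orthogonal projections of equal rank summing to $\Id$.
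\end{enumerate}
\end{proposition}

The constants do not depend on $k$. Note that $p(\Lambda_U(\Delta))\le kp(\Delta)$ always holds. Proposition \ref{prop:p} expresses that the second party, who does not know the key, cannot adapt one measurement to many keys at once.

\subsection{Discretization of sub-POVMs}

An $n\times r$ contraction $Y$, with columns $y_1,\dots,y_r$, defines a sub-POVM $(\proj{y_j})_{j\le r}$ on $\C^n$. We denote it again by $Y$. Its mass is $\|Y\|_2^2\le\min(n,r)$. We allow $r=0$, which corresponds to the empty family.

\begin{lemma}\label{lem:net}
For every $n$ and every $0\le r\le4n$, there is a set $\cN_{n,r}$ of at most $e^{9nr}$ contractions of size $n\times r$, such that the following holds. Let $\varphi$ be a seminorm on $\cH(\C^n)$, and let $\lambda,\gamma\ge0$ satisfy
\[ \sum_{j=1}^r\varphi(\proj{y_j})\le\lambda r+\gamma\qquad\text{for all }r\le 4n\text{ and all }Y\in\cN_{n,r}. \]
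Then $\sum_i\varphi(M_i)\le32(\lambda|\rM|+\gamma)$ for every sub-POVM $\rM=(M_i)$ on $\C^n$.
\end{lemma}

\begin{proof}
Let $r\ge1$. The $n\times r$ contractions form a symmetric convex body of real dimension $2nr$. By Theorem \ref{thm:polytope}, there is a symmetric set $\mathcal P$ of at most $2\cdot6^{2nr}$ contractions such that every contraction lies in $2\operatorname{conv}\mathcal P$. Let
\[ \cN_{n,r}=\{(Z+Z')/2\ :\ Z,Z'\in\mathcal P\}, \]
which has at most $4\cdot6^{4nr}\le e^{9nr}$ elements. Any contraction $Y$ can be written as $2\E Z$, for a random element $Z$ of $\mathcal P$. If $Z'$ is an independent copy of $Z$ and $W^\pm=(Z\pm Z')/2\in\cN_{n,r}$, then the columns of these matrices satisfy
\[ \proj{y_j}=4\,\E\big(\proj{w_j^+}-\proj{w_j^-}\big). \]
Consequently, every $n\times r$ contraction with $r\le4n$ satisfies
\begin{equation}\label{eq:allcontr}
\sum_{j=1}^r\varphi(\proj{y_j})\le8(\lambda r+\gamma).
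\end{equation}

Now let $\rM$ be a sub-POVM. By subadditivity of $\varphi$, we may assume that $M_i=\mu_i\proj{u_i}$ with unit vectors $u_i$. Fix an integer $L\ge1$, and make a list in which $u_i$ appears $\lfloor L\mu_i\rfloor$ times. This list has at most $L|\rM|$ entries, and the sum of $\proj u$ over the list is at most $L\,\Id$. By Theorem \ref{thm:MSS}, the list can be partitioned into $L$ classes, on each of which $\sum\proj u\le4\,\Id$. Taking the trace, we see that each class has at most $4n$ elements. The vectors $u/2$ of a class are the columns of a contraction. By \eqref{eq:allcontr}, a class of cardinality $r$ therefore satisfies $\sum\varphi(\proj u)\le32(\lambda r+\gamma)$. Summing over the classes and dividing by $L$ gives
\[ \sum_i\frac{\lfloor L\mu_i\rfloor}{L}\,\varphi(\proj{u_i})\le32(\lambda|\rM|+\gamma). \]
We conclude by letting $L\to\infty$.
\end{proof}

\subsection{An exponential moment for a single test}

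The next lemma is the heart of the argument. Deducing a tail bound for a quadratic form from Lipschitz concentration is a known technique (see e.g.\ \cite{Adamczak}). The feature we add is that the second order term is controlled by $p(\Delta)$, rather than by an operator norm.

\begin{lemma}\label{lem:mgf}
There is a universal constant $\theta>0$ with the following property. Let $\Delta\in\cH(\C^a\otimes\C^b)$ be centered, with $p(\Delta)\le1$ and $q(\Delta)\le1$. Let $X$ be an $a\times s$ contraction, let $Y$ be a $b\times r$ contraction, and let $\varepsilon_{ij}\in\{-1,1\}$. For $U\in\cU(b)$, define
\[ f(U)=\sum_{i=1}^s\sum_{j=1}^r\varepsilon_{ij}\,\ev{\Delta}{x_i\otimes Uy_j}. \]
If $U$ is Haar distributed, then $\E\exp(\theta bf(U))\le\exp(2bs)$.
\end{lemma}

\begin{proof}
We may assume that $s\ge1$. Let $Z_j=\sum_i\varepsilon_{ij}\proj{x_i}$, and let $W_j$ be the partial trace of $(Z_j\otimes\Id)\Delta$ over the first factor. Then
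\[ f(U)=\sum_j\ev{W_j}{Uy_j}. \]
The operators $W_j$ are Hermitian, and they are traceless since $\Delta$ is centered. As $Z_j=X\operatorname{diag}(\varepsilon_{1j},\dots,\varepsilon_{sj})X^\dagger$, we have $\|W_j\|_2\le q(\Delta)\|Z_j\|_2\le\sqrt s$.

Put $h(U)=(\sum_j\|W_jUy_j\|_2^2)^{1/2}$. Since $\sum_j\|y_j\|_2^2\le b$, the formulas \eqref{eq:haar} yield $\E|f|\le\sqrt s$ and $\E h^2\le s$. By Markov's inequality, the compact set
\[ \mathcal G=\{U\in\cU(b)\ :\ |f(U)|\le4\sqrt s,\ \ h(U)\le2\sqrt s\} \]
has measure at least $1/2$.

Given $U$, let $U_0$ be a closest point of $\mathcal G$ for the Hilbert--Schmidt distance. Set $D=U-U_0$ and $\delta(U)=\|D\|_2$. We expand
\[ f(U)=f(U_0)+2\operatorname{Re}\sum_j\langle W_jU_0y_j|Dy_j\rangle+\sum_j\ev{W_j}{Dy_j}. \]
The first term is at most $4s$. The second is at most
\[ 2h(U_0)\|DY\|_2\le4\sqrt s\,\delta\le2s+2\delta^2. \]
For the third, observe that $DY/2$ is a contraction of mass at most $\delta^2/4$. This term is therefore at most
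\[ 4\|\Delta\|_{X\otimes(DY/2)}\le4\,p(\Delta)\,(s+\delta^2/4)\le4s+\delta^2. \]
Altogether,
\begin{equation}\label{eq:fdelta}
f(U)\le10s+3\,\delta(U)^2\qquad\text{for every }U\in\cU(b).
\end{equation}

The function $\delta$ is $1$-Lipschitz and vanishes with probability at least $1/2$. Theorem \ref{thm:MM}, applied to $-\delta$, gives $\E\delta\le C/\sqrt b$. Applied to $\delta$, it then gives $\PP(\sqrt b\,\delta\ge C+t)\le e^{-ct^2}$ for all $t>0$. Hence $\E\exp(3\theta b\delta^2)\le2$ for some universal $\theta\in(0,1/10]$. By \eqref{eq:fdelta}, we get $\E e^{\theta bf}\le2e^{bs}\le e^{2bs}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:p}}

By homogeneity we may assume that $\max\{p(\Delta),q(\Delta)\}=1$. Write $\Delta^\alpha=(\Id\otimes U_\alpha^\dagger)\Delta(\Id\otimes U_\alpha)$, and let $\lambda=19/\theta$.

A \emph{configuration} consists of the following data:
\begin{itemize}
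\item an integer $1\le r\le4b$ and a matrix $Y\in\cN_{b,r}$;
\item for each key $\alpha$, an integer $0\le s_\alpha\le4a$, a matrix $X^\alpha\in\cN_{a,s_\alpha}$, and an $s_\alpha\times r$ array of signs.
\end{itemize}
Put $s=\sum_\alpha s_\alpha$. For given $r$ and $s$, there are at most $k^s\le e^{2bs}$ choices of $(s_\alpha)$. The number of configurations with these values of $r$ and $s$ is thus at most
\[ e^{2bs}\cdot e^{9br}\cdot e^{9as}\cdot2^{rs}\le e^{15b(r+s)}. \]
For a fixed configuration, let $f_\alpha$ be the function of Lemma \ref{lem:mgf} associated with $X^\alpha$, $Y$ and the signs of index $\alpha$. The unitaries $U_\alpha$ are independent, so
\[ \PP\Big(\sum_\alpha f_\alpha(U_\alpha)>\lambda(r+s)\Big)\le e^{2bs-19b(r+s)}\le e^{-17b(r+s)}. \]
We take a union bound, using $\sum_{r\ge1,\,s\ge0}e^{-2b(r+s)}<1/4$, and we optimize over the signs. With probability at least $3/4$, we obtain
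\begin{equation}\label{eq:good}
\sum_{\alpha=1}^k\|\Delta^\alpha\|_{X^\alpha\otimes Y}\le\lambda\Big(r+\sum_{\alpha=1}^ks_\alpha\Big)
\quad\text{for all }r,\ (s_\alpha),\ Y\in\cN_{b,r},\ X^\alpha\in\cN_{a,s_\alpha}.
\end{equation}

Assume that \eqref{eq:good} holds, and let $\rM=(M_i)$ be a sub-POVM on $\C^k\otimes\C^a$. The diagonal blocks $(\langle\alpha|\otimes\Id)M_i(|\alpha\rangle\otimes\Id)$ form, for each $\alpha$, a sub-POVM $\rM^\alpha$ on $\C^a$, and $\sum_\alpha|\rM^\alpha|=|\rM|$. Fix $Y\in\cN_{b,r}$ and define
\[ \gamma_\alpha=\max_{0\le s\le4a}\ \max_{X\in\cN_{a,s}}\big(\|\Delta^\alpha\|_{X\otimes Y}-\lambda s\big)\ \ge0. \]
By \eqref{eq:good}, we have $\sum_\alpha\gamma_\alpha\le\lambda r$. Lemma \ref{lem:net}, applied to the seminorm $Z\mapsto\sum_j|\Tr\Delta^\alpha(Z\otimes\proj{y_j})|$, gives $\|\Delta^\alpha\|_{\rM^\alpha\otimes Y}\le32(\lambda|\rM^\alpha|+\gamma_\alpha)$. Therefore
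\[ \|\Lambda_U(\Delta)\|_{\rM\otimes Y}\le\sum_\alpha\|\Delta^\alpha\|_{\rM^\alpha\otimes Y}\le32\lambda(|\rM|+r). \]
This holds for every $r$ and every $Y\in\cN_{b,r}$. We apply Lemma \ref{lem:net} a second time, now to the seminorm $Z'\mapsto\sum_i|\Tr\Lambda_U(\Delta)(M_i\otimes Z')|$. It shows that
\[ \|\Lambda_U(\Delta)\|_{\rM\otimes\rN}\le1024\,\lambda\,(|\rM|+|\rN|) \]
for every sub-POVM $\rN$ on $\C^b$, as required. \qed

\subsection{Proof of Proposition \ref{prop:q}}

For $Z\in\cH(\C^b)$, let $\widehat\Delta(Z)$ be the partial trace of $\Delta(\Id\otimes Z)$ over the second factor. The norm of the map $\widehat\Delta$, with respect to the Hilbert--Schmidt norms, equals $q(\Delta)$. In both cases $\Delta$ is centered, so that $\widehat\Delta(\Id)=0$. It follows from \eqref{eq:lock} that
\begin{equation}\label{eq:qformula}
q(\Lambda_U(\Delta))^2=\sup_Z\sum_{\alpha=1}^k\big\|\widehat\Delta(U_\alpha ZU_\alpha^\dagger)\big\|_2^2,
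\end{equation}
where $Z$ ranges over the traceless Hermitian matrices with $\|Z\|_2=1$.

\medskip
\emph{Case (i).} Here $b=2g$ and $q(\Delta)=2\sqrt g$. The sum in \eqref{eq:qformula} equals $2F_Z(U)^2$, where
\[ F_Z(U)=\Big(\sum_\alpha(\Tr J_bU_\alpha ZU_\alpha^\dagger)^2\Big)^{1/2}. \]
By \eqref{eq:haar}, we have $\E F_Z^2=kb/(b^2-1)\le g$. The inequality $\|VZV^\dagger-V'ZV'^\dagger\|_1\le2\|V-V'\|_2$, valid for unitaries $V,V'$, shows that $F_Z$ is $2$-Lipschitz on $\cU(b)^k$. The sphere over which $Z$ ranges has a $1/2$-net of cardinality at most $5^{b^2}$. By Theorem \ref{thm:MM} and a union bound, with probability at least $1/2$ we have $F_Z(U)\le\sqrt g+C\sqrt b$ for all $Z$ in this net. Since $Z\mapsto F_Z(U)$ is a seminorm, its supremum on the sphere is at most twice its maximum on the net. Hence $q(\Lambda_U(\Delta))\le C\sqrt g$.

\medskip
\emph{Case (ii).} For two families $G=(G_\alpha)$ and $G'=(G'_\alpha)$ of $k$ matrices of size $b\times b$, consider the map
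\[ T_{G,G'}:Z\longmapsto\big(\Pi_\beta\,G_\alpha Z\,G'^\dagger_\alpha\,\Pi_\beta\big)_{1\le\alpha,\beta\le k} \]
on complex $b\times b$ matrices. We write $\|T_{G,G'}\|$ for its norm with respect to the Hilbert--Schmidt norms, and $\|T_{G,G'}\|_0$ for the norm of its restriction to traceless matrices. The commutation hypothesis implies $\widehat\Delta(Z)=\widehat\Delta(\sum_\beta\Pi_\beta Z\Pi_\beta)$. By \eqref{eq:qformula},
\[ q(\Lambda_U(\Delta))\le q(\Delta)\,\|T_{U,U}\|_0. \]
In view of Markov's inequality, it is enough to prove the following lemma. Its proof adapts the decoupling and moment comparison arguments used by Pisier for quantum expanders \cite{Pisier}, which build on work of Haagerup and Thorbj{\o}rnsen \cite{HT}.

\begin{lemma}\label{lem:expander}
Under the assumptions of case (ii), $\E\|T_{U,U}\|_0\le C$.
\end{lemma}

\begin{proof}
Let all the $G_\alpha$ and $G'_\alpha$ be independent Ginibre matrices, normalized as in Appendix \ref{ap:random}.

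We first compare unitary and Gaussian matrices. In the polar decomposition $G_\alpha=U_\alpha H_\alpha$, the factor $U_\alpha$ is Haar distributed and independent of $H_\alpha$. The law of $H=H_\alpha$ is invariant under unitary conjugation. By Schur's lemma, the map $Z\mapsto\E HZH$ acts on traceless matrices as a scalar $\kappa$. This map also fixes $\Id$, so computing its trace gives
\[ 1+(b^2-1)\kappa=\E(\Tr H)^2. \]
Since $\E\Tr H^2=b$ and $\E\Tr H^4=2b$, H\"older's inequality gives $(\E\Tr H)^2\ge b^2/2$. As $b\ge2$, it follows that $\kappa\ge1/3$. On traceless matrices, we have $\E[T_{G,G}\,|\,U]=\kappa T_{U,U}$ and $\E T_{G',G'}=0$. Two applications of Jensen's inequality yield
\[ \E\|T_{U,U}\|_0\le3\,\E\|T_{G,G}\|_0\le3\,\E\|T_{G,G}-T_{G',G'}\|_0. \]
The families $G^\pm=(G\pm G')/\sqrt2$ have the same joint law as $G,G'$, and $T_{G,G}-T_{G',G'}=T_{G^+,G^-}+T_{G^-,G^+}$. We conclude that
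\begin{equation}\label{eq:decouple}
\E\|T_{U,U}\|_0\le6\,\E\|T_{G,G'}\|.
\end{equation}

Now let $T=T_{G,G'}$ and $n=b/k$. We have $T^*T(Z)=\sum_iS_iZS'_i$, where $i=(\alpha,\beta)$ takes $k^2$ values, $S_i=G_\alpha^\dagger\Pi_\beta G_\alpha$ and $S'_i=G'^\dagger_\alpha\Pi_\beta G'_\alpha$. These $2k^2$ matrices are independent Wishart matrices with parameter $n$. The trace of a map $Z\mapsto AZB$ equals $\Tr A\,\Tr B$. Hence, for every integer $\nu\ge1$, the Wick formula \eqref{eq:wick} gives
\[ \E\Tr(T^*T)^\nu=\sum_{i_1,\dots,i_\nu}\big|\E\Tr(S_{i_1}\cdots S_{i_\nu})\big|^2
=\sum_{\pi,\pi'\in\mathfrak S_\nu}w_n(\pi)\,w_n(\pi')\,(k^2)^{o(\pi,\pi')}, \]
where $o(\pi,\pi')$ is the number of orbits of the group generated by $\pi$ and $\pi'$. We have $2\,o(\pi,\pi')\le\#\pi+\#\pi'$ and $w_n(\pi)k^{\#\pi}=w_b(\pi)$. Therefore
\[ \E\Tr(T^*T)^\nu\le\Big(\sum_\pi w_b(\pi)\Big)^2=\big(\E\Tr(G_1^\dagger G_1)^\nu\big)^2\le\big(b\,\E\|G_1\|_\infty^{2\nu}\big)^2. \]
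Choosing $\nu=b$ and using \eqref{eq:ginibre}, we obtain $\E\|T\|\le(b\,\E\|G_1\|_\infty^{2b})^{1/b}\le C$. The lemma follows from \eqref{eq:decouple}.
\end{proof}

\section{States unlocked by $m$ messages}\label{sec:iteration}

We now prove Theorem \ref{thm:example}. Let $g=\lfloor(d/2)^{1/m}\rfloor\ge1$. Let $C_0\ge2$ be larger than the constants in Propositions \ref{prop:p} and \ref{prop:q}.

\subsection{Construction}

We construct centered operators $\Delta_t\in\cH(\C^{2g^{t-1}}\otimes\C^{2g^t})$, for $1\le t\le m$, such that
\begin{equation}\label{eq:induction}
\max\{p(\Delta_t),q(\Delta_t)\}\le C_0^t\sqrt g .
\end{equation}
Let $\Delta_1=J_2\otimes J_{2g}$. Then $q(\Delta_1)=2\sqrt g$. Also $p(\Delta_1)\le2$, because $\|\Delta_1\|_{\rM\otimes\rN}\le|\rM|\,|\rN|\le2|\rN|$. So \eqref{eq:induction} holds for $t=1$.

Given $\Delta_t$ with $t<m$, we lock it with $k=g^2$ keys, and we define $\Delta_{t+1}$ to be $\Lambda_U(\Delta_t)$ with the two parties exchanged. Proposition \ref{prop:p} applies to $\Delta_t$. So does Proposition \ref{prop:q}: case (i) if $t=1$, and case (ii) if $t\ge2$. Indeed, for $t\ge2$ the second factor of $\Delta_t$ contains the key register of the previous step, which splits it into $g^2$ blocks of equal dimension. The conclusions of the two propositions hold simultaneously with probability at least $1/4$. We fix a value of $U$ for which they do, and \eqref{eq:induction} follows for $t+1$.

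Finally we lock $\Delta_m$ with $g$ keys. By Proposition \ref{prop:p}, the unitaries can be chosen so that $\Theta=\Lambda_U(\Delta_m)$ satisfies $p(\Theta)\le C_0^{m+1}\sqrt g$. The operator $\Theta$ acts on $\C^n\otimes\C^n$, with $n=2g^m\le d$.

Locking preserves the property of having an orthonormal eigenbasis of product vectors, with eigenvalues $\pm1$. Thus $\Theta$ has such an eigenbasis, and it is traceless. The operators
\[ \rho=\frac{\Id+\Theta}{n^2},\qquad\sigma=\frac{\Id-\Theta}{n^2} \]
are therefore the maximally mixed states on the two eigenspaces of $\Theta$. We regard them as states on $\C^d\otimes\C^d$ through an inclusion $\C^n\subset\C^d$. This changes neither the $\LO$ norm nor the $\LOCC_m$ norm of $\rho-\sigma$, and the product eigenbasis extends to an orthonormal product basis of $\C^d\otimes\C^d$.

\subsection{Discrimination without communication}

By \eqref{eq:LO-p},
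\[ \|\rho-\sigma\|_{\LO}=\frac2{n^2}\|\Theta\|_{\LO}\le\frac{4\,p(\Theta)}n\le2\,C_0^{m+1}g^{-(m-1/2)}. \]
Since $g\ge\frac12(d/2)^{1/m}$, the right-hand side is at most $(2C_0)^{m+2}d^{-1+1/(2m)}$, which is the announced bound.

\subsection{Discrimination with $m$ messages}

We check by induction on $t$ that any locked version $\Lambda_U(\Delta_t)$ of $\Delta_t$ can be measured with $t$ messages, the first one being sent by the holder of the key.

For $t=1$, the holder of the key measures both $\alpha$ and $J_2$, and sends the results. The other party measures $U_\alpha^\dagger J_{2g}U_\alpha$. The product of the two signs is the value of the observable.

For $t\ge2$, the holder of the key measures $\alpha$ and sends it. The recipient applies $U_\alpha$, after which it remains to measure $\Delta_t$. The recipient holds the second factor of $\Delta_t$, which contains the key of the previous locking. By the induction hypothesis, this party can start a protocol which measures $\Delta_t$ with $t-1$ further messages.

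In particular, $\Theta$ can be measured with $m$ messages. Its value is $1$ on $\rho$ and $-1$ on $\sigma$, so $\|\rho-\sigma\|_{\LOCC_m}=2$. The proof of Theorem \ref{thm:example} is complete. \qed

\section{Applications to data hiding and to round complexity}\label{sec:applications}

\subsection{Almost maximal hiding, undone by interaction}

By \cite{CLP}, any two orthogonal states on $\C^d\otimes\C^d$ are at $\LO$ distance at least $1/(\sqrt2\,d)$. This extreme behaviour can be approached by states that are not hidden at all from $\LOCC$.

\begin{corollary}\label{cor:unbounded}
For every $d\ge2$, there are separable states $\rho,\sigma$ on $\C^d\otimes\C^d$ which are perfectly distinguishable with $\lceil\sqrt{\log d}\,\rceil$ messages, and which satisfy
\[ \|\rho-\sigma\|_{\LO}\le\frac{\exp(C\sqrt{\log d})}{d}. \]
Consequently,
\[ d\,\exp(-C\sqrt{\log d})\le R(d)\le d+O(\sqrt d). \]
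\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:example} with $m=\lceil\sqrt{\log d}\,\rceil$, for which $C^md^{1/(2m)}\le\exp(C'\sqrt{\log d})$. The upper bound on $R(d)$ follows from $\|\cdot\|_{\LOCC}\le\|\cdot\|_1$ and from the inequality $\|\cdot\|_1\le(d+O(\sqrt d))\|\cdot\|_{\LO}$ of \cite[Theorem 1.3]{Li}.
\end{proof}

By Theorem \ref{thm:upper}, no bounded number of messages can produce a ratio $d^{1-o(1)}$.

\begin{remark}
When $d=2g^m$, the state $\rho$ of Section \ref{sec:iteration} satisfies $\rho-\Id/d^2=(\rho-\sigma)/2$. It is thus at distance $1$ from the maximally mixed state in the $\LOCC_m$ norm, and at distance at most $C^md^{-1+1/(2m)}$ from it in the $\LO$ norm. This extends to interactive protocols the form of locking discussed in \cite[Remark 1]{AL}.
\end{remark}

\subsection{A polynomial hierarchy of rounds}

Applying Theorem \ref{thm:upper}, with $j$ messages, to the states of Theorem \ref{thm:example} gives the following.

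\begin{corollary}\label{cor:hierarchy}
For all $d\ge2$ and $m\ge2$, there are separable states $\rho,\sigma$ on $\C^d\otimes\C^d$ such that $\|\rho-\sigma\|_{\LOCC_m}=2$ and
\[ \|\rho-\sigma\|_{\LOCC_j}\le36\,j\,C^m\,d^{\frac1{2m}-\frac1{2j}}\qquad\text{for every }1\le j<m. \]
In particular, for fixed $j$, the ratio between the $\LOCC_{j+1}$ and $\LOCC_j$ norms can be at least of order $d^{1/(2j(j+1))}$.
\end{corollary}

In the same way, for the states of Corollary \ref{cor:unbounded} and for each fixed $j$, the bias achievable with $j$ messages is at most $d^{-1/(2j)+o(1)}$. For $j=1$ this is a gap of at least $d^{1/2-o(1)}$ between $\LOCC$ and one-way measurements, simultaneously for both directions of communication.

\section{Further remarks and questions}

\subsection{Is $R(d)$ of order $d$?}

Corollary \ref{cor:unbounded} identifies the exponent of $R(d)$, but not its exact order. The factor $\exp(C\sqrt{\log d})$ appears because Propositions \ref{prop:p} and \ref{prop:q} lose a constant at each locking step. If the factor $C^m$ in Theorem \ref{thm:example} could be replaced by a polynomial in $m$, taking $m$ of order $\log d$ would determine $R(d)$ up to a power of $\log d$. We do not know whether $R(d)=o(d)$.

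\subsection{What is the largest gap between consecutive rounds?}

Corollary \ref{cor:hierarchy} is obtained by comparing both norms with the $\LO$ norm, and we do not claim that the exponent $1/(2j(j+1))$ is optimal. Finding the largest ratio between the $\LOCC_m$ and $\LOCC_j$ norms, for fixed $1\le j<m$, seems to require a different choice of dimensions and other auxiliary norms.

\subsection{Are there explicit examples?}

Our unitaries are random. It would be interesting to have an explicit pair of states for which the ratio between the $\LOCC_2$ and $\LO$ norms is of order $d^{3/4}$.

\appendix
\section{Classical tools}\label{ap:tools}

\subsection{Measurements and convexity}

The first statement is the bipartite case of the comparison theorem of Lancien and Winter \cite{LW}, which extends a result of \cite{MWW}.

\begin{theorem}\label{thm:LW}
For every $d$ there is a POVM $\mathrm F$ on $\C^d$ with finitely many outcomes (any finite $4$-design POVM will do) such that $\|\Delta\|_2\le18\,\|\Delta\|_{\mathrm F\otimes\mathrm F}$ for all $\Delta\in\cH(\C^d\otimes\C^d)$.
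\end{theorem}

The second is the usual volumetric approximation by polytopes, see e.g.\ \cite[Lemma 1]{AL}.

\begin{theorem}\label{thm:polytope}
Every symmetric convex body $K\subset\mathbf R^N$ contains a set $S$ of at most $6^N$ points such that $K\subset2\operatorname{conv}(S\cup-S)$.
\end{theorem}

The third is due to Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS}. They state it for families summing to $\Id$, and one reduces to that case by adding short vectors.

\begin{theorem}\label{thm:MSS}
Let $L\ge1$ be an integer, and let $(v_i)$ be a finite family in $\C^n$ with $\sum_i\proj{v_i}\le\Id$ and $\|v_i\|_2^2\le\eta$ for all $i$. This family can be partitioned into $L$ classes, on each of which $\sum\proj{v_i}\le(L^{-1/2}+\eta^{1/2})^2\,\Id$.
\end{theorem}

In Lemma \ref{lem:net} it is applied to the vectors $u/\sqrt L$, with $\eta=1/L$.

\subsection{Random matrices}\label{ap:random}

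We use concentration of measure on products of unitary groups in the form proved in the appendix of \cite{MM}.

\begin{theorem}\label{thm:MM}
Equip $\cU(b)^k$ with the Haar measure and with the distance $(\sum_\alpha\|U_\alpha-V_\alpha\|_2^2)^{1/2}$. If $F:\cU(b)^k\to\mathbf R$ is $L$-Lipschitz, then $\PP(F\ge\E F+t)\le\exp(-cbt^2/L^2)$ for all $t>0$.
\end{theorem}

If $U$ is Haar distributed on $\cU(b)$ with $b\ge2$, if $y\in\C^b$, and if $W,Z\in\cH(\C^b)$ are traceless, then
\begin{equation}\label{eq:haar}
\begin{gathered}
\E\|WUy\|_2^2=\frac{\|y\|_2^2\,\|W\|_2^2}{b},\qquad
\E\ev{W}{Uy}^2=\frac{\|y\|_2^4\,\|W\|_2^2}{b(b+1)},\\
\E(\Tr WUZU^\dagger)^2=\frac{\|W\|_2^2\,\|Z\|_2^2}{b^2-1}.
\end{gathered}
\end{equation}

By a \emph{Ginibre matrix} we mean a $b\times b$ matrix $G$ whose entries are independent standard complex Gaussian variables, scaled to have variance $1/b$. The tail bound $\PP(\|G\|_\infty\ge C+t)\le e^{-cbt^2}$ (see e.g.\ \cite[Chapter 6]{AS}) implies
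\begin{equation}\label{eq:ginibre}
\big(\E\|G\|_\infty^{2b}\big)^{1/b}\le C.
\end{equation}

A \emph{Wishart matrix with parameter $n$} is a matrix distributed as $G^\dagger\Pi G$, where $\Pi$ is an orthogonal projection of rank $n$. For a permutation $\pi\in\mathfrak S_\nu$, let $\#\pi$ be its number of cycles, and set
\[ w_n(\pi)=n^{\#\pi}\,b^{\#(\zeta\pi^{-1})-\nu},\qquad\text{where }\zeta=(1\,2\,\cdots\,\nu). \]
For independent Wishart matrices $S_i$ with parameter $n$, the Wick formula (see \cite{HT}) reads
\begin{equation}\label{eq:wick}
\E\Tr(S_{i_1}\cdots S_{i_\nu})=\sum_{\pi\in\mathfrak S_\nu\,:\ i_{\pi(l)}=i_l\text{ for all }l}w_n(\pi).
\end{equation}
In particular $\E\Tr G^\dagger G=b$ and $\E\Tr(G^\dagger G)^2=2b$.

\end{document}
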